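# Optimal Measure Sketches for Persistent Homology: Sharp Interleavings and Matching Memory Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A measure sketch replaces a weighted sample by $M$ representatives and a short description of their geometry. For distance-to-a-measure weighted Rips persistence, cells of radius $r$ and distance distortion $\eta$ were known to give bottleneck error $2r+\eta$ in all degrees. We reduce this error to $r+\eta$, using a state whose size does not depend on the sample size. No filtration of bounded size has a smaller partition constant on general metrics. We then determine how much memory the all-degree guarantee requires. For $M$ angular or Euclidean points and small error $\eta$, the optimum is $\Theta(M\eta^{-2}\log(2+\eta^2M))$ bits when $\eta\ge M^{-1/2}$, and $\Theta(M^2\log(2+1/(\eta^2M)))$ bits otherwise. For general metrics it is $\Theta(M^2\log(1/\eta))$. The lower bounds hold for arbitrary decoders and every mass parameter. They show that storing all persistence diagrams is as expensive as storing all distances. We also determine the much smaller cost of degree zero alone.

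## 1 Introduction

Persistent homology discards the labels of a dataset and keeps the lifetimes of its topological features. It is natural to expect this summary to be cheaper to store than the geometry that produced it. Standard compression guarantees do not use that expectation: they preserve all distances among a set of representatives and then apply stability.

The binary measure sketches of Anonymous (2026), abbreviated BMS below, take this approach for filtrations weighted by the distance to a measure (DTM). Theorem 4 of BMS bounds the error in every degree by $2r+\eta$, where $r$ is the cell radius and $\eta$ is the code distortion. On $n$ angular points in $M$ cells, the state has $O(M\eta^{-2}\log M+M\log n)$ bits. The accompanying lower bound is $\Omega(\min\{n,\beta^{-1},\eta^{-1}\})$, which stays bounded when the DTM mass parameter $\beta$ is fixed. This leaves open the question studied here: *how small can the error and the memory of an all-degree sketch be?*

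The memory is governed by the function

$$\psi(x,y)=\min\{x,y\}\,\log\Big(2+\frac{\max\{x,y\}}{\min\{x,y\}}\Big).$$

This paper makes four contributions.

1. We improve the end-to-end error to $r+\eta$, with $O(M\psi(M,\eta^{-2}))$ bits for angular and Euclidean data. The unchanged BMS state can be decoded with error $3r/2+\eta$.
2. We prove that both partition constants are optimal, in the senses of Proposition 3.
3. We prove a matching lower bound of $\Omega(M\psi(M,\eta^{-2}))$ bits. Its core is a flag complex whose Betti numbers record an arbitrary bipartite graph, and which can be realized robustly on a sphere.
4. We determine the degree-zero cost for every $\beta$. It is $\Theta(\psi(n,\eta^{-2}))$ once $\beta n\ge2$.

The third item is the main technical step. The upper bounds use established methods, and we claim no new rate for compressing distances. What is new is that retaining only the topology cannot beat that rate.

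## 2 Related work

The DTM is due to Chazal et al. (2011), and finite DTM filtrations were developed by Buchet et al. (2016) and Anai et al. (2019). The closest work is BMS. We use its filtration, its quantile stability argument, and its packing principle. BMS also considers storing vertex weights directly (Proposition I.4), without improving the partition term. Our interleaving uses the contiguity method of Chazal et al. (2014) and the familiar device of shifting an asymmetric interleaving; see Harker et al. (2019) for such interleavings.

Larsen & Nelson (2017) and Alon & Klartag (2017) prove lower bounds for preserving labelled inner products. We borrow from the former the idea of pairing sparse vectors with basis vectors. Their bounds do not apply to a decoder that outputs only diagrams. For $\eta\ge2/\sqrt M$, the distance-coding rate used here can be obtained from Alon & Klartag (2017) together with the sharp dimension reduction of Jain (2026). We include a short direct proof for all $\eta$. It combines the log-determinant regularizer of Christiano (2014) with the passage from mistake bounds to covering numbers in Zhang (2002).

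Joins of discrete sets are a standard source of flag complexes with large Betti numbers (Adamaszek, 2014; Beers & Botnan, 2025). McCabe (2026) uses them to bound the number of simplices in approximate Rips filtrations, and Proposition 3(a) uses the same rank principle. A large Betti number is cheap to write down, so a bit bound needs many independently adjustable ones. Finally, Sheehy & Sheth (2021) compress a given diagram into weighted points. Our degree-zero upper bound is an elementary grid version of that idea.

## 3 Measure filtrations and sketches

### 3.1 Weights and entry times

A sample $\mathcal X=(V,d,u)$ is a finite metric space of diameter at most one, with positive masses $u_y$ summing to one. Fix $\beta\in(0,1]$. For $f:V\to[0,\infty)$, set

$$Q_f(p)=\inf\Big\{t:\sum_{f(y)\le t}u_y\ge p\Big\},\qquad W_u(f)=\Big(\frac1\beta\int_0^\beta Q_f(p)^2\,dp\Big)^{1/2}.$$

The DTM weight of $x$ is $w(x)=W_u(d(x,\cdot))$.

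**Definition 1 (Max-DTM–Rips filtration, after BMS).** For vertex weights $v$ and a nonnegative, symmetric, zero-diagonal function $e$, let

$$\rho_{v,e}(\sigma)=\max\Big\{\max_{x\in\sigma}v(x),\ \max_{x,y\in\sigma}e(x,y)\Big\},\qquad \mathcal K_{v,e}(t)=\{\sigma:\rho_{v,e}(\sigma)\le t\}.$$

The target filtration is $\mathcal K_{\mathcal X}=\mathcal K_{w,d}$, indexed by $t\in\mathbb R$.

Homology is taken over any fixed field, and $\log$ has base two. We use algebraic stability: if the degree-$q$ persistence modules of two finite filtrations are $E$-interleaved, their diagrams have bottleneck distance $d_{\rm B}\le E$ (Chazal et al., 2016).

### 3.2 Partitions and states

A partition of radius at most $r$ consists of a surjection $\pi:V\to[M]$ and representatives $c_j\in\pi^{-1}(j)$ such that $d(x,c_{\pi(x)})\le r$ for all $x$. Write $d_C(j,k)=d(c_j,c_k)$, and let $a_j$ be the mass of cell $j$.

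A $B$-bit scheme encodes its input as one of at most $2^B$ states and decodes diagrams from that state. Computation is unrestricted, and $M,r,\eta,\beta$ are public. Its *all-degree error* is the supremum over $q\ge0$ of its bottleneck error in degree $q$.

A metric has *negative type* if $d(x,y)=\|f(x)-f(y)\|^2$ for some map $f$ into a Hilbert space. Euclidean and $\ell_1$ metrics have this property (Deza & Laurent, 1997). So does the angular metric $\pi^{-1}\arccos\langle x,y\rangle$: take $f(x)$ to be the indicator of the hemisphere centred at $x$.

## 4 Sharp all-scale guarantees

### 4.1 Recentred interleaving

**Theorem 2 (End-to-end bound).** *Let $\mathcal X$ have a partition of radius at most $r$. Let $\widehat d$ be nonnegative, symmetric, and zero-diagonal, with $\|d_C-\widehat d\|_\infty\le\eta$. The following hold in every homological degree.*

*(a) If $|v(j)-w(c_j)|\le\eta$ for all $j$, the modules of $\mathcal K_{\mathcal X}$ and $t\mapsto\mathcal K_{v,\widehat d}(t+r)$ are $(r+\eta)$-interleaved.*

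*(b) If $v(j)=W_a(\widehat d(j,\cdot))$, as in BMS, the modules of $\mathcal K_{\mathcal X}$ and $t\mapsto\mathcal K_{v,\widehat d}(t+r/2)$ are $(3r/2+\eta)$-interleaved.*

Projecting onto the representatives can lengthen an edge by $2r$, while including them in the sample lengthens no edge. A shift of the scale balances the two directions. In part (b), moving mass to the representatives also perturbs their weights, which costs a further $r/2$. Appendix B.1 gives the proof.

**Proposition 3 (Optimal partition constants).** *Let $0<r\le1/16$ and $\beta\in(0,1]$.*

*(a) For every $N\ge2$, there is a uniformly weighted sample with three cells of radius $r$ and the following property. Every finite filtered simplicial complex with degree-two error below $r$ has at least $N-1$ triangles.*

*(b) No decoder that receives only $(d_C,a)$ can guarantee error $\theta r$ on all samples and partitions, for any $\theta<3/2$.*

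Thus a coefficient below one is impossible for any filtration whose size is bounded in terms of $M,r,\eta,\beta$. Both constructions are in Appendix B.2.

### 4.2 The retained state

**Theorem 4 (Sketch size).** *Let $0<\eta\le1/2$. Given a sample and an $M$-cell partition of radius at most $r$, a deterministic scheme decodes an $M$-vertex flag filtration with all-degree error at most $r+\eta$. It uses*

$$O\big(M\psi(M,\eta^{-2})\big)\ \text{ bits for negative-type metrics},\qquad O\big(M^2\log(1/\eta)\big)\ \text{ bits in general}.$$

*The constants are absolute. In particular, they do not depend on the sample size, the masses, $\beta$, or the ambient dimension.*

The state holds the $M$ rounded weights $w(c_j)$ and a code for $d_C$. Appendix C constructs the code.

## 5 Matching memory lower bounds

**Theorem 5 (All-degree lower bound).** *There are absolute constants $c,M_0>0$ with the following property. Let $M\ge M_0$, $0<\eta\le2^{-14}$, and $\beta\in(0,1]$. Suppose a $B$-bit scheme has all-degree error at most $\eta$ on every uniformly weighted $M$-point sample in a given class.*

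1. *If the class is that of angular samples, or that of Euclidean samples, then $B\ge cM\psi(M,\eta^{-2})$.*
2. *If the class is that of all metric samples, then $B\ge cM^2\log(1/\eta)$.*

*For a randomized scheme that succeeds on each input with probability at least $1-\delta$, the bounds decrease by at most $\log(1/(1-\delta))$.*

An $M$-point sample has an $M$-cell partition of radius zero. Theorems 4 and 5 therefore determine, up to constants, the memory needed for any target error $\tau$ with $2r\le\tau\le2^{-14}$.

The construction has row vertices and column vertices, each carrying an integer label. Auxiliary vertices ensure that an edge between labels $i$ and $j$ contributes exactly $2^j$ classes in degree $i+j+3$, and that nothing else contributes. The binary expansions of the Betti numbers then list the edges. Appendix D proves this formula and realizes the complexes over scale intervals long enough to survive error $\eta$.

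A single degree carries much less information. The next theorem replaces the degree-zero lower bound of BMS by the exact order.

**Theorem 6 (Degree-zero memory).** *Let $n$ exceed an absolute constant, and let $0<\eta\le1/200$ and $\beta\in(0,1]$. Put $\lambda=\sqrt{\max\{0,1-1/(\beta n)\}}$. On uniformly weighted $n$-point samples, the least number of bits permitting degree-zero error at most $\eta$ is*

$$\Theta\big(\psi(n,\ \eta^{-1}+\lambda\eta^{-2})\big).$$

*The constants are absolute, and the lower bound extends to randomized schemes as in Theorem 5.*

For fixed $\beta$ and large $n\ge\eta^{-2}$, this is $\Theta(\eta^{-2}\log(2+\eta^2n))$. The proof, in Appendix E, stores information in births, deaths, and multiplicities.

## 6 Memory and usable instantiations

Table 1: Guarantees before and after. The bit bounds in the last three rows concern $n$-point samples and error $\eta$.

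| Quantity | BMS | This paper |
|---|---|---|
| error from distances and masses | $2r+\eta$ | $3r/2+\eta$ |
| best end-to-end error | $2r+\eta$ | $r+\eta$ |
| bits for $M$ angular cells | $O(M\eta^{-2}\log M+M\log n)$ | $O(M\psi(M,\eta^{-2}))$ |
| all degrees, Euclidean | $\Omega(\min\{n,\beta^{-1},\eta^{-1}\})$ | $\Theta(n\psi(n,\eta^{-2}))$ |
| all degrees, general metrics | same lower bound | $\Theta(n^2\log(1/\eta))$ |
| degree zero, general metrics, $\beta n\ge2$ | same lower bound | $\Theta(\psi(n,\eta^{-2}))$ |

When $\eta\ge M^{-0.49}$, we have $\psi(M,\eta^{-2})=\Theta(\eta^{-2}\log M)$. In this range Theorem 5 shows that the Gaussian sign codes used by BMS have optimal length. Learned codes cannot improve the worst-case order, even if they abandon distance preservation. When $\eta$ is of order $M^{-1/2}$ or smaller, Theorem 4 uses asymptotically fewer bits than the sign-code guarantee.

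The state in Theorem 4 depends on $\beta$. If $\beta$ must be chosen after compression, one can keep the cell masses with the same distance code and apply Theorem 2(b).

## 7 Discussion and conclusion

All-degree max-DTM–Rips persistence can be sketched with error $r+\eta$, and its worst-case memory cost has the same order as that of the distances. The hard instances use degrees that grow with $M$. This is unavoidable, since rounding the diagram stores any fixed degree $q$ in $O((q+1)\eta^{-2}\log M)$ bits.

Some questions remain open. Proposition 3 and Theorem 6 concern general metrics, and we do not determine their Euclidean analogues. The bit bounds need not match when the target error is very close to $r$. Finally, our distance code is global and is decoded by convex optimization, so it lacks the fast pairwise queries of Hamming codes.

# Appendices

## A Foundations

Parts (a) and (c) below follow the arguments of BMS, Lemma B.1 and Theorem D.1.

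**Lemma A.1 (Quantiles, counting, and packing).**

*(a) We have $|W_u(f)-W_u(g)|\le\|f-g\|_\infty$ and $W_u(f)^2\le\sum_yu_yf(y)^2$. In particular, $w$ is 1-Lipschitz.*

*(b) The function $\psi$ is homogeneous of degree one and nondecreasing in each argument. For positive integers $x,y$,*

$$\tfrac12\psi(x,y)\le\log\binom{x+y}{x}\le2\psi(x,y).$$

*(c) Suppose any two of $J$ inputs have diagrams more than $2\eta$ apart in some requested degree. A scheme that has error at most $\eta$ on each input with probability at least $1-\delta$ uses at least $\log J+\log(1-\delta)$ bits.*

*Proof.* (a) If $f\le g+e$, then $Q_f\le Q_g+e$. Apply this in both directions and use the triangle inequality in $L^2(0,\beta)$. The second bound holds because $Q_f^2$ is nondecreasing, so its mean on $(0,\beta)$ is at most its mean on $(0,1)$.

(b) Assume $x\le y$ and put $s=y/x$. Homogeneity and monotonicity in $y$ are clear. The derivative of $x\ln(2+y/x)$ in $x$ is $\ln(2+s)-s/(2+s)>0$. For the last claim, combine

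$$(1+s)^x\le\binom{x+y}{x}\le(e(1+s))^x$$

with $\sqrt{2+s}\le1+s$ and $e(1+s)\le(2+s)^2$.

(c) Some fixed choice of all the randomness succeeds on at least $(1-\delta)J$ inputs. By the triangle inequality, these inputs have distinct states. □

## B The interleaving and its sharpness

### B.1 Balancing the two directions

*Proof of Theorem 2.* Write $\rho=\rho_{w,d}$, $\widehat\rho=\rho_{v,\widehat d}$, and $c(j)=c_j$. Set $e_2=2r+\eta$. Set $e_1=\eta$ in case (a) and $e_1=r+\eta$ in case (b).

In both cases $|v(j)-w(c_j)|\le e_1$. In case (b) this follows from Lemma A.1(a), because

$$v(j)=W_u\big(\widehat d(j,\pi(\cdot))\big),\qquad |\widehat d(j,\pi(y))-d(c_j,y)|\le r+\eta.$$

Since $w$ is 1-Lipschitz, $v(\pi(x))\le w(x)+r+e_1\le w(x)+e_2$. The edge terms satisfy

$$\widehat d(\pi(x),\pi(y))\le d(x,y)+e_2,\qquad d(c_j,c_k)\le\widehat d(j,k)+e_1.$$

Hence, for nonempty $\sigma\subseteq V$ and $\tau\subseteq[M]$,

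$$\widehat\rho(\pi\sigma)\le\rho(\sigma)+e_2,\qquad \rho(c\tau)\le\widehat\rho(\tau)+e_1.$$

Put $E=(e_1+e_2)/2$ and $\mathcal L(t)=\mathcal K_{v,\widehat d}(t+(e_2-e_1)/2)$. These are the error and the filtration in the statement. The last display gives simplicial maps

$$\pi:\mathcal K_{\mathcal X}(t)\to\mathcal L(t+E),\qquad c:\mathcal L(t)\to\mathcal K_{\mathcal X}(t+E).$$

They commute with the inclusions because the vertex maps do not depend on $t$.

The composite $\pi c$ is the identity on vertices. The composite $c\pi$ moves each vertex by at most $r$, so

$$\rho(\sigma\cup c\pi\sigma)\le\rho(\sigma)+2r\le\rho(\sigma)+2E.$$

Thus $c\pi$ is contiguous to the inclusion $\mathcal K_{\mathcal X}(t)\subseteq\mathcal K_{\mathcal X}(t+2E)$. Both composites therefore induce the structure maps on homology. □

### B.2 Extremal samples

*Proof of Proposition 3(a).* For $j\in\mathbb Z/3$, let $V_j=\{c_j,p_j,x_j^1,\dots,x_j^N\}$. Put $D=1-2r$. Form a graph with

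- short edges of length $r$ from $c_j$ to every other point of $V_j$;
- long edges of length $D$ from $x_j^i$ to $x_{j+1}^i$, and from $p_j$ to $x_{j+1}^i$, for all $i$.

Let $d$ be the path metric truncated at one, with uniform masses. By Lemma A.1(a), $w^2\le(4r^2+2)/3\le D^2$. So every vertex is present at scale $D$, and each cell spans a simplex there.

Fix $t\in[D,1)$. A path of length below one between different cells has exactly one long edge and at most one short edge. Centres have no long edges. Therefore every edge of $\mathcal K_{\mathcal X}(t)$ between different cells is either long, or joins some $c_j$ to a point with a long edge into $V_j$. In particular, no two centres are adjacent, and $p_j$ has no neighbour in $V_{j+2}$.

Call a triangle *transversal* if it meets all three cells. A transversal triangle contains no $p_j$ and at most one centre. Its other vertices are joined by long edges, so they share one superscript, which we call its index.

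Orient transversal triangles in the order $V_0,V_1,V_2$. Let $\alpha_i$ be the 2-cochain that equals one on transversal triangles of index $i$ and zero on all other triangles. A tetrahedron with a transversal face has exactly two, and they have opposite signs in its boundary. Their common edge contains a noncentral vertex, so their indices agree. Hence $\alpha_i$ is a cocycle of $\mathcal K_{\mathcal X}(t)$.

Let $\Delta_i=[x_0^i,x_1^i,x_2^i]$. For $i\ge2$, the chain $\partial(\Delta_i-\Delta_1)$ is the sum over $j$ of the quadrilaterals $x_j^i,x_{j+1}^i,x_{j+1}^1,x_j^1$. At scale $D$, the $j$-th quadrilateral bounds a cone with apex $p_j$, which contains no transversal triangle. Subtracting the three cones from $\Delta_i-\Delta_1$ gives a cycle $\zeta_i$ of $\mathcal K_{\mathcal X}(D)$. These cycles satisfy $\alpha_{i'}(\zeta_i)=\mathbf 1\{i=i'\}$ for $i,i'\ge2$.

Thus $H_2\mathcal K_{\mathcal X}(D)\to H_2\mathcal K_{\mathcal X}(t)$ has rank at least $N-1$ for every $t\in[D,1)$. So at least $N-1$ bars have length at least $2r$. A matching of cost below $r$ sends none of them to the diagonal. The approximating complex must therefore have at least $N-1$ degree-two bars, and each is created by a different triangle. □

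*Proof of Proposition 3(b).* Take a metric star with $M$ rays. On ray $j$, place $c_j$ at distance $1/4$ from the hub and $x_j$ at distance $1/4\pm r$, using the same sign on every ray. Give these points masses $M^{-2}$ and $M^{-1}-M^{-2}$, respectively, and let each pair be a cell.

The two signs give the same $(d_C,a)$. As $M\to\infty$, the smallest DTM weight tends to $1/2+r$ for the plus sign and to $1/2-2r$ for the minus sign. This weight is the birth time of the unique essential degree-zero bar. The two diagrams are therefore at least $3r-o(1)$ apart, and a common output has error at least $3r/2-o(1)$ on one of them. □

## C A distance code for negative-type metrics

The methods behind this auxiliary lemma are credited in Section 2.

**Lemma C.1.** *A negative-type metric $d_C$ on $[M]$ of diameter at most one can be encoded with uniform error $\eta\le1$ in $O(M\psi(M,\eta^{-2}))$ bits. The decoded function is nonnegative, symmetric, and zero-diagonal.*

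*Proof.* For a symmetric matrix $H$, write $d_H(j,k)=(e_j-e_k)^\top H(e_j-e_k)$. Consider the compact convex set

$$\mathcal C=\{X\succeq0:\ X_{jj}\le1\text{ and }d_X(j,k)\le1\text{ for all }j,k\}.$$

Translate a negative-type representation so that its first point is the origin. Its Gram matrix $G$ lies in $\mathcal C$ and satisfies $d_G=d_C$.

By Hadamard's inequality, $R(X)=\ln\det(I+X)$ takes values in $[0,M\ln2]$ on $\mathcal C$. With $A=I+X$, its second derivative in direction $H$ is $-\|A^{-1/2}HA^{-1/2}\|_F^2$. Since $d_A(j,k)\le3$, we have

$$|d_H(j,k)|\le3\|A^{-1/2}HA^{-1/2}\|_F.$$

So $R$ is strictly concave, with second derivative at most $-\|d_H\|_\infty^2/9$.

For an integer array $z=(z_{jk})_{j<k}$, let $X_z$ be the unique maximizer on $\mathcal C$ of

$$F_z(X)=R(X)+\frac\eta9\sum_{j<k}z_{jk}\,d_X(j,k).$$

Optimality and the second-derivative bound give, for every $X\in\mathcal C$,

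$$F_z(X)\le F_z(X_z)-\tfrac1{18}\|d_X-d_{X_z}\|_\infty^2.$$

The potential $P(z)=F_z(X_z)-F_z(G)$ is nonnegative, and $P(0)\le M\ln2$.

Start from $z=0$. If some pair has $|d_C(j,k)-d_{X_z}(j,k)|>\eta$, add the sign of this difference to $z_{jk}$, obtaining $z'$. For any $X\in\mathcal C$, with $x=\|d_X-d_{X_z}\|_\infty$,

$$F_{z'}(X)-F_{z'}(G)\le P(z)-\frac{x^2}{18}+\frac\eta9(x-\eta)\le P(z)-\frac{\eta^2}{18}.$$

Hence $P(z')\le P(z)-\eta^2/18$, and the process stops within $T=\lceil13M\eta^{-2}\rceil$ steps. At that point $\widehat d=d_{X_z}$ has error at most $\eta$.

The final array is determined by a multiset of at most $T$ signed pairs. It therefore has at most $\binom{T+M^2}{T}$ possible values. By Lemma A.1(b), the logarithm of this number is at most $28M\psi(M,\eta^{-2})$. □

*Proof of Theorem 4.* Encode $d_C$ by Lemma C.1 if it has negative type, and by entrywise rounding otherwise. Round each $w(c_j)\in[0,1]$ down to a multiple of $\eta$. The weights cost $O(M\log(1/\eta))$ bits, which fits both budgets because

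$$\psi(M,\eta^{-2})\ge\psi(1,\eta^{-2})=\log(2+\eta^{-2}).$$

Now apply Theorem 2(a) and algebraic stability. □

## D The all-degree lower bound

We first build a family of graphs that is determined by its Betti numbers. We then turn it into separated diagrams, realize it on a sphere, and count its members.

### D.1 Betti numbers that list edges

Fix integers $h\ge2$ and $\ell\ge1$. Put $N=h^{\ell+1}$ and $k=h^{\ell-1}$, and assume $M\ge24N$. The *rows* and *columns* are

$$U_1=\{0,\dots,h^\ell-1\}\times\{0,\dots,h-1\},\qquad U_2=\{0,\dots,h^\ell-1\}.$$

We call both kinds of vertex *selectors*. The label $i(x)$ of a selector is its first coordinate if it is a row, and its value if it is a column. The pair consisting of row $(i,c)$ and column $j$ is *admissible* if $j\equiv c\pmod h$. Each of the $N$ rows has $k$ admissible columns. An admissible pair is determined by its two labels.

For each side $s\in\{1,2\}$, add the following auxiliary vertices:

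- a set $R_s$ containing one *tag* $x^*$ for each $x\in U_s$;
- one *apex* $o_s$;
- a *padding* set $O_s$;
- a set $P_s$ divided into *blocks* of $s+1$ vertices.

The blocks on each side form groups indexed by $(p,c)$, where $0\le p<\ell$ and $1\le c<h$. Group $(p,c)$ has $ch^p$ blocks. A selector whose label has base-$h$ expansion $\sum_pc_ph^p$ *selects* the groups $(p,c_p)$ with $c_p\ne0$ on its own side. Thus $x$ selects exactly $i(x)$ blocks, lying in at most $\ell$ groups.

Each side has $h(h^\ell-1)/2\le N/2$ blocks. The number of vertices outside the padding is therefore at most

$$2N+2h^\ell+2+5N/2\le6N\le M/4.$$

Choose the padding so that there are exactly $M$ vertices and $|O_1|,|O_2|\ge M/3$.

On each side $s$, declare the following pairs *forbidden*:

1. a selector and a vertex of $O_s$;
2. a selector and the tag of a different selector;
3. a selector and a vertex of a block that it does not select;
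4. the apex and a tag;
5. two vertices of the same block.

A pair of distinct vertices is *permanent* if it is neither forbidden nor a row–column pair. In particular, all pairs across the two sides are permanent, except the row–column pairs. For a set $E$ of admissible pairs, let $\Gamma_E$ be the flag complex whose edges are the permanent pairs and the pairs in $E$.

**Lemma D.1 (Betti formula).** *For every $q\ge0$,*

$$\dim\widetilde H_q(\Gamma_E)=\sum_{\substack{(x,y)\in E\\ i(x)+i(y)+3=q}}2^{i(y)},$$

*where $x$ denotes the row and $y$ the column. Consequently, the Betti numbers of $\Gamma_E$ determine $E$.*

*Proof.* For $\tau\subseteq U_s$, let $\Lambda_s(\tau)$ be the subcomplex induced on the auxiliary vertices of side $s$ that are adjacent to all of $\tau$. There are three cases.

- If $\tau$ is empty, $\Lambda_s(\tau)$ is a cone with apex any vertex of $O_s$.
- If $|\tau|\ge2$, then $\Lambda_s(\tau)$ contains no tag and no padding vertex. It is a cone with apex $o_s$.
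- If $\tau=\{x\}$, then $\Lambda_s(\tau)$ is the join of the discrete pair $\{o_s,x^*\}$ with the $i(x)$ discrete blocks selected by $x$.

Let $F_p$ be the subcomplex of the augmented chain complex of $\Gamma_E$ spanned by simplices with at most $p$ selectors, with $F_{-1}=0$. The quotient $F_p/F_{p-1}$ is a direct sum over the cliques $\sigma$ of exactly $p$ selectors. The summand for $\sigma$ is the augmented chain complex of

$$\Lambda_1(\sigma\cap U_1)*\Lambda_2(\sigma\cap U_2),$$

shifted up by $p$. A join with a cone is acyclic. So the summand is acyclic unless $\sigma$ consists of one row and one column, in which case $\sigma\in E$ and $p=2$. The long exact sequences of the pairs $(F_p,F_{p-1})$ now give $\widetilde H_*(\Gamma_E)\cong H_*(F_2/F_1)$.

A join of $m$ discrete sets of sizes $n_1,\dots,n_m$ has reduced homology only in degree $m-1$, of dimension $\prod_l(n_l-1)$. For $\sigma=\{x,y\}\in E$, the join above has $i(x)+2$ factors of size two and $i(y)$ factors of size three. After the shift by two, it contributes $2^{i(y)}$ in degree $i(x)+i(y)+3$. This proves the formula.

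The degree $q$ and the exponent $i(y)$ determine both labels, and hence the admissible pair. The powers of two in each sum are therefore distinct, and the binary expansions recover $E$. □

### D.2 From graphs to separated diagrams

We use three decreasing functions on $[0,1]$:

$$\varphi(g)=\frac{\arccos g}{\pi},\qquad \varphi(g)=\sqrt{\frac{1-g}2},\qquad \varphi(g)=1-\frac g2.$$

Applied to inner products of unit vectors, the first gives angular distance. The second gives Euclidean distance after the vectors are scaled by $1/2$. The third takes values in $[1/2,1]$, so it turns any symmetric array of off-diagonal entries in $[0,1]$ into a metric. All three satisfy $1/4\le-\varphi'\le1/2$ on $[0,1/2]$.

Fix $\kappa\in(0,1/2]$, $\gamma>0$, and an integer $L\ge1$ with

$$\gamma L\le\kappa/12.\tag{1}$$

A *message* is an array $z\in\{0,\dots,L\}^{U_1\times U_2}$ supported on admissible pairs. A uniformly weighted sample on the $M$ vertices *realizes* $z$ if $d(x,y)=\varphi(G_{xy})$ for $x\ne y$, where

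$$G_{xy}=0\ \text{ on forbidden pairs},\quad G_{xy}\in[\kappa,1]\ \text{ on permanent pairs},\quad G_{xy}=\gamma z_{xy}\ \text{ on }U_1\times U_2.\tag{2}$$

**Lemma D.2 (Separation).** *For every $\beta\in(0,1]$, realizations of two different messages with the same $\varphi$ have bottleneck distance at least $\gamma/8$ in some degree.*

*Proof.* Put $T=\varphi(0)$. All distances are at most $T$, and permanent pairs have distance at most $T-\kappa/4$. Every row is permanently joined to all of $O_2$. Every other vertex is permanently joined to all vertices of $O_1$ other than itself. So each vertex has mass at least $1/3$ within distance $T-\kappa/4$. Lemma A.1(a) gives

$$w(x)^2\le T\sum_yu_y\,d(x,y)\le T(T-\kappa/12)\le(T-\kappa/24)^2.$$

Set $t_m=\varphi(\gamma m)$ for $0\le m\le L$. By (1), we have $t_m\ge T-\kappa/24$, and consecutive values differ by at least $\gamma/4$. For $1\le m\le L$ and $t\in[t_m,t_{m-1})$, all vertices and permanent edges are present, and no forbidden edge is present. Thus

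$$\mathcal K_{\mathcal X}(t)=\Gamma_{E_m},\qquad E_m=\{(x,y):z_{xy}\ge m\}.$$

Suppose two realizations are less than $\gamma/8$ apart in every degree. Let $t^*$ be the midpoint of $[t_m,t_{m-1})$. In either barcode, a bar containing $t^*$ extends at least $\gamma/8$ on both sides of it. A matching of cost below $\gamma/8$ must pair it with another bar containing $t^*$. The two realizations therefore have the same Betti numbers at $t^*$. By Lemma D.1 they have the same $E_m$. This holds for every $m$, so the messages agree. □

### D.3 Spherical realization

**Lemma D.3.** *Let $\kappa=1/(60+2\ell)$. Suppose every row $x$ of a message $z$ satisfies $\sum_yz_{xy}^2\le1/(4\gamma^2)$. Then there are $M$ distinct unit vectors whose Gram matrix satisfies (2).*

*Proof.* We first add three positive semidefinite matrices.

Divide the vertices into the ten classes $U_s,R_s,\{o_s\},O_s,P_s$, for $s=1,2$. Let $H^0_{xy}=9$ when $x$ and $y$ lie in the same class, including when $x=y$. Let $H^0_{xy}=0$ when their classes form one of the unordered pairs

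$$(U_s,O_s),\quad(U_s,R_s),\quad(U_s,P_s),\quad(\{o_s\},R_s),\quad(U_1,U_2).$$

Let $H^0_{xy}=1$ otherwise. The underlying $10\times10$ matrix is symmetric and diagonally dominant, so $H^0\succeq0$.

Take orthonormal vectors $e_x$, one for each selector, and $e_g$, one for each group on each side. Assign to a selector $x$ the vector $e_x+\sum_{g\text{ selected by }x}e_g$. Assign $e_x$ to its tag, $e_g$ to each block vertex in group $g$, and zero to all remaining vertices. Let $H^1$ be the resulting Gram matrix.

Let $H^2$ equal $10((s+1)I-\mathbf 1\mathbf 1^\top)$ on each block of $P_s$, and zero elsewhere. Then $H^2\succeq0$.

Put $H=H^0+H^1+H^2$. On two distinct vertices of one block, its entry is $9+1-10=0$. On all other forbidden pairs, and on row–column pairs, all three terms vanish. On a permanent pair, $H^2$ vanishes, $H^0$ and $H^1$ are nonnegative, and at least one of them is at least one. The diagonal entries of $H$ are at most $\max\{10+\ell,30\}$, so those of $\kappa H$ are below $1/2$.

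To insert the message, assign $e_y/\sqrt2$ to column $y$, assign $\sqrt2\,\gamma\sum_yz_{xy}e_y$ to row $x$, and assign zero to the other vertices. The Gram matrix $Z$ of these vectors has nonnegative entries and diagonal at most $1/2$. It equals $\gamma z$ on row–column pairs. It vanishes on forbidden pairs, since each of them contains an auxiliary vertex.

Finally, add a positive diagonal matrix to $\kappa H+Z$ so that every diagonal entry becomes one. The result is positive definite and satisfies (2). It is the Gram matrix of $M$ linearly independent unit vectors. □

### D.4 Counting messages

*Proof of Theorem 5.* Set $\gamma=20\eta$. By Lemma D.2, different messages give diagrams more than $2\eta$ apart in some degree. By Lemma A.1(c), it remains to count realizable messages and to verify (1).

*Angular and Euclidean samples.* Take $\kappa=1/(60+2\ell)$, and put

$$S=\frac1{4\gamma^2}=\frac{\eta^{-2}}{1600}\ge1.$$

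Choose the rows of $z$ independently from the following family.

- If $S\le k$, put $L=1$. For each row, fix $\lfloor S\rfloor$ disjoint sets of $\lfloor k/S\rfloor$ admissible columns. Allow at most one entry equal to one in each set, and zeros elsewhere.
- If $S>k$, put $L=\lfloor\sqrt{S/k}\rfloor$. Allow arbitrary entries from $\{0,\dots,L\}$ in the admissible columns.

Every row has squared norm at most $S$, so Lemma D.3 applies. The number of choices for a row is $(1+\lfloor k/S\rfloor)^{\lfloor S\rfloor}$ in the first case and $(1+L)^k$ in the second. Since $1+\lfloor x\rfloor\ge\sqrt{2+x}$ for $x\ge1$, its logarithm is at least $\psi(k,S)/4$ in both cases. The number $J$ of messages therefore satisfies

$$\log J\ge\tfrac14N\psi(k,S).\tag{3}$$

We now choose $h$ and $\ell$, assuming throughout that $M$ exceeds a large absolute constant.

Suppose first that $\eta\ge M^{-1/12}$. Take $\ell=2$ and $h=\lfloor(M/24)^{1/3}\rfloor$. Then $N\ge M/192$, $S\le M^{1/6}$, and $k/S\ge M^{1/7}$. Hence $L=1$, and (1) holds because $20\cdot2^{-14}\le1/768=\kappa/12$. Moreover,

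$$\psi(k,S)\ge\tfrac17S\log M,\qquad \psi(M,\eta^{-2})\le\eta^{-2}\log(2+M).$$

So (3) gives $\log J=\Omega(M\psi(M,\eta^{-2}))$.

Suppose next that $\eta<M^{-1/12}$. Take $h=2$ and the largest $\ell$ with $24\cdot2^{\ell+1}\le M$. Then $N>M/48$, $k>M/192$, and $\kappa\ge1/(60+2\log M)$. Condition (1) holds for large $M$, because

$$\gamma L\le\max\Big\{20M^{-1/12},\ \frac1{2\sqrt k}\Big\}.$$

Lemma A.1(b) gives $\psi(k,S)\ge\psi(M,\eta^{-2})/1600$. Again (3) gives the required bound.

*General metrics.* Take $h=2$ and $\ell$ as in the previous paragraph. Use the third function $\varphi$, with $\kappa=1/2$ and $L=\lfloor1/(480\eta)\rfloor$, so that (1) holds. Setting $G=\kappa$ on permanent pairs realizes every message. Since $\eta\le2^{-14}$,

$$\log J=Nk\log(1+L)\ge\frac{M^2}{48\cdot192}\cdot\frac13\log\frac1\eta.\qquad\square$$

## E The degree-zero bound

Let $\lambda$ be as in Theorem 6.

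**Lemma E.1 (Prescribed bars).** *For large $n$ and every $\beta\in(0,1]$, there are an integer $m=\Omega(n)$ and an interval $I\subseteq[0,0.65]$ of length at least $\lambda/20$ with the following property. Let $(b_i,d_i)\in I\times[0.7,0.8]$ be arbitrary, for $1\le i\le m$. Then some uniformly weighted $n$-point sample has a degree-zero diagram consisting of these points together with points whose deaths lie outside $(0.6,0.9)$.*

*Proof.* Put $k=\beta n$, which need not be an integer. All nonzero distances below lie in $[1/2,1]$, so the triangle inequality holds. Unspecified distances equal one.

Suppose $k\le100$. Put $m=\lfloor n/\lceil k\rceil\rfloor-1$, and divide the points into clusters $C_0,\dots,C_m$, each of size at least $\lceil k\rceil$. Give distinct points of $C_i$ distance $\delta_i$, where $\delta_0=0.5$ and $\delta_i\in[0.55,0.6]$ for $i\ge1$. Put $C_i$ at distance $d_i$ from $C_0$.

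Each point of $C_i$ has weight $\lambda\delta_i$. Every cluster is connected by scale $0.6$, and none is born before $C_0$. The merger of $C_i$ with $C_0$ therefore gives the bar $(\lambda\delta_i,d_i)$. Take $I=[0.55\lambda,0.6\lambda]$.

Suppose $k>100$. Form $\lfloor n/k\rfloor$ disjoint groups, each with $\lfloor0.9k\rfloor$ *ballast* points and $\lfloor0.1k\rfloor$ *probes*. Leave any remaining points ungrouped. List all probes as $x_0,\dots,x_m$, so that $m=\Omega(n)$. Set $d(x_0,x_i)=d_i$ for $i\ge1$. Put each $x_i$ at distance $\delta_i\in[0.5,0.7]$ from the ballast in its group.

A point that is not a probe has at most $0.1k$ other points at distance below one. Its squared weight is thus at least $1-1/k-0.1\cdot\frac34>0.9$, so it is born after scale $0.9$.

The weight of $x_i$ depends continuously on $\delta_i$ and does not depend on any other $\delta_j$. At $\delta_i=0.5$, its square is at most $0.9\cdot0.25+0.1<0.58^2$. At $\delta_i=0.7$, the weight is at least $0.7\lambda>0.69$. Take $I=[0.6,0.65]$. By the intermediate value theorem, we can arrange $w(x_0)=0.58$ and $w(x_i)=b_i$ for $i\ge1$. Up to scale $0.9$, the filtration consists of the probes and the edges $x_0x_i$. This gives the stated bars. □

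*Proof of Theorem 6.* Each point has mass $1/n$ at distance zero, so every weight is at most $\lambda$. The diagram has at most $n$ points, with births in $[0,\lambda]$ and deaths in $[0,1]\cup\{\infty\}$. Round all finite coordinates down to multiples of $\eta$. The result is a multiset of size at most $n$ on $O(\eta^{-1}+\lambda\eta^{-2})$ locations. Lemma A.1(b) gives the upper bound.

For the lower bound, take a grid of spacing $3\eta$ in $I\times[0.7,0.8]$. It has $K=\Omega(\eta^{-1}+\lambda\eta^{-2})$ points, with $K\ge2$. Lemma E.1 realizes every multiset of $m$ grid points.

Each grid point is at distance at least $3\eta$ from the other grid points, from the remaining bars, and from the diagonal. A matching of cost below $3\eta$ must therefore preserve the multiplicity at every grid point. This gives $\binom{m+K-1}{m}$ diagrams at mutual distance greater than $2\eta$. Parts (b) and (c) of Lemma A.1 complete the proof. □
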